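\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}
\newcommand{\until}{\mathbin{\mathtt{U}}}
\newcommand{\future}{\mathtt{F}\,}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\aud}{\mathit{aud}}
\newcommand{\verdict}{\mathit{verdict}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Nested Expected-Time Properties of Probabilistic Real-Time Games Are Undecidable with Two Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nested Expected-Time Properties Are Undecidable with Two Clocks}
\institute{}
\maketitle

\begin{abstract}
The verification of turn-based probabilistic timed games rests on two measures: the probability of reaching a target and the expected price of doing so. Digital clocks do not preserve specifications in which these measures are nested. We show that no algorithm can handle such specifications in general, even for closed, structurally non-Zeno models with one player, two clocks and elapsed time as the only price. If the target is described by location labels and one equality on a maximum expected time, then it is undecidable whether it can be reached with probability greater than $1/2$. If the equality occurs in an until formula, then the optimal probability cannot be approximated. With three clocks, both results hold with an upper bound in place of the equality. For structurally non-Zeno games with one bounded clock, the whole nested logic is decidable. We also give two-clock examples in which a single expected-time value function has doubly exponentially many affine pieces, when constants are written in binary.
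\end{abstract}

\section{Introduction}

Requirements on a probabilistic real-time system often combine several quantities. A controller may have to complete a task with high probability while ensuring that, whenever a fault occurs, the expected time to recover is within a given bound. Temporal logics for probabilistic timed automata (PTAs)~\cite{NPS13} and for stochastic games~\cite{CFK+13} express such a requirement by placing an expected price operator inside a probability operator.

Kwiatkowska, Norman and Parker~\cite{KNP19} introduced \emph{turn-based probabilistic timed multi-player games} (TPTGs) and proposed to compute reachability probabilities and expected prices for them using digital clocks. They point out that digital clocks do not preserve nested specifications. They also raise the question of whether the zone-based techniques for expected time and for temporal logic can be carried over from PTAs to TPTGs.

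For general prices, little can be expected, since the value problem is undecidable even for non-probabilistic games~\cite{GOVW25}. Expected \emph{time} looks more promising, because each ingredient is decidable for any number of clocks. Nested probability operators can be checked on the region graph of a PTA~\cite{KNSS02}, and the optimal expected time to reach a set of locations can be compared with a threshold, even in games~\cite{FKNT16}.

In this paper, we show that the combination is undecidable. All our results concern models that meet the requirements of~\cite{KNP19}: closed and diagonal-free constraints, bounded invariants, rational probabilities and structural non-Zenoness. The lower bounds use only one player, and elapsed time is the only price.
\begin{itemize}
\item With two clocks, it is undecidable whether a target can be reached with probability greater than $1/2$, when the target is given by location labels and the condition that a maximum expected time equals $24$ (Theorem~\ref{reach-thm}). As in~\cite{KNP19}, the target is tested in the states entered by transitions.
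\item With two clocks and the same condition inside an until formula, optimal probability $1$ cannot be distinguished from optimal probability at most $\varepsilon$ (Theorem~\ref{until-thm}). This also holds if formulae are tested throughout delays.
\item With three clocks, both results hold for the condition ``at most $24$''.
\item With one clock, the nested logic is decidable, for any number of players and arbitrary non-negative prices (Theorem~\ref{one-thm}). Two clocks are therefore the exact threshold for undecidability.
\item Without nesting, the expected-time value function of a PTA with two clocks, eight locations and constants of size about $N$ can have more than $2^{N-1}$ affine pieces (Theorem~\ref{pieces-thm}). Its digital clocks semantics has $O(N)$ states.
\end{itemize}

The main obstacle is that an expected time is an average of waiting times. It lets us check that a stored number has been multiplied by $\lambda$, but $\lambda$ is a probability, so the update cannot be expanding. The usual encodings of counter machines need expanding updates, either to decrement a counter or to test it. We keep the counters in the \emph{denominator} of a rational number and allow its magnitude to vary freely. Increments, decrements and tests can then all be performed without expansion.

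\startpara{Related Work}
Model checking PTAs against nested probability operators is EXPTIME-complete for two or more clocks~\cite{KNSS02,JLS08}. A single expected-time operator on a PTA can be handled by digital clocks~\cite{KNPS06} or symbolically~\cite{JKNP17}, and for games the problem is in NEXPTIME\,$\cap$\,co-NEXPTIME~\cite{FKNT16}. We know of no earlier undecidability result for nested expected-time properties, for any number of clocks.

The related undecidability results use a quantity other than elapsed time. Weighted CTL is undecidable for priced timed automata with three clocks~\cite{BBM06} and decidable with one~\cite{BLM08}. Cost-bounded reachability is undecidable for priced PTAs with three clocks~\cite{BCJ09}. Reachability is undecidable for three-clock PTAs whose probabilities depend on the clocks~\cite{Spr17}; from that proof we take the idea of a random branch that checks a delay. Expected-time conditions act somewhat like additive constraints $x+y\sim c$, for which emptiness is decidable with two clocks and undecidable with four~\cite{BD00}.

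The closest result is that of Guilmant, Ouaknine, Vialard and Wuttke~\cite{GOVW25}, who prove undecidability for two-player, two-clock weighted timed games. They encode counters as $1-2^{-c}3^{-d}5^{-n}$, where the factor $5$ makes each simulation step a contraction, and they verify tests in side branches. We use both ideas. Their side branches multiply by $2$, $3$ and $5$, and this is enforced by an opponent using different price rates. We have neither an opponent nor different rates. Tracking affine iterations through $p$-adic valuations, as our encoding implicitly does, appears in~\cite{BKP18}.

The example in Section~\ref{pieces-sect} uses repeated folding, which gives exponentially many pieces in two-player one-clock priced games~\cite{FIS20}. It combines this with the use of a binary horizon to iterate a computation in a Markov decision process~\cite{BKN+19}.

\section{Background}

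We recall the model of~\cite{KNP19}, with its dense-time semantics. None of our proofs relies on a digitisation theorem.

\startpara{Games}
A \emph{valuation} $v$ assigns a non-negative real to each clock of a finite set $\mathcal{X}$. We write $v+t$ for the result of letting $t$ time units pass, and $v[X{:=}0]$ for the result of resetting the clocks in $X$. A \emph{closed, diagonal-free constraint} is a conjunction of inequalities $x\leq c$ and $x\geq c$ with $c\in\mathbb{N}$.

\begin{definition}[TPTG]
A TPTG has finite sets of players $\Pi$, locations $L$, clocks $\mathcal{X}$ and actions, and an initial location. Each location $l$ has an owner in $\Pi$, a set of labels, an invariant $\mathit{inv}(l)$ and a price rate $r(l)\in\mathbb{N}$. Each action $a$ of $l$ has an enabling condition $\mathit{enab}(l,a)$, a price $r(l,a)\in\mathbb{N}$ and a distribution $\mathit{prob}(l,a)$ over $2^{\mathcal{X}}\times L$. A PTA is a TPTG with one player.
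\end{definition}

A \emph{state} is a pair $(l,v)$ such that $v$ satisfies $\mathit{inv}(l)$. All clocks are zero in the initial state. In state $(l,v)$, the owner of $l$ chooses a \emph{move} $(t,a)$, at price $t\cdot r(l)+r(l,a)$. A pair $(X,l')$ is then drawn from $\mathit{prob}(l,a)$, and the next state is $(l',(v+t)[X{:=}0])$. The move is \emph{available} if $\mathit{inv}(l)$ holds throughout the delay, $v+t$ satisfies $\mathit{enab}(l,a)$, and every possible outcome satisfies its invariant. An \emph{edge} is a tuple $(l,a,X,l')$ with $\mathit{prob}(l,a)(X,l')>0$.

\begin{assumption}\label{assum}
(a) Every invariant bounds every clock. (b) All constraints are closed and diagonal-free. (c) All probabilities are rational. (d) The model is structurally non-Zeno: for each cycle of edges, there is a clock $x$ that is reset on the cycle and an enabling condition on the cycle that implies $x\geq1$. (e) Every reachable state has an available move.
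\end{assumption}

\startpara{Strategies and values}
A \emph{path} is a sequence of states joined by moves. It stops if it meets a state with no available move. A \emph{strategy} maps finite paths to discrete distributions over available moves. It is \emph{deterministic} if these are all point distributions.

Let $G$ and $F$ be sets of states. A path satisfies $G\until F$ if one of its states is in $F$ and all earlier ones are in $G$. Its \emph{price to $F$} is the total price of the moves before the first visit to $F$, or of all moves if there is no visit. For a coalition $C\subseteq\Pi$ and a state $s$, let
\[
\mathbb{P}^C_s(G\until F)=\sup_{\sigma_1}\inf_{\sigma_2}\mathit{Prob}^{\sigma_1,\sigma_2}_s(G\until F),
\]
where $\sigma_1$ ranges over the strategies of $C$ and $\sigma_2$ over those of $\Pi\setminus C$. We define $\mathbb{E}^C_s(F)$ in the same way from the expected price to $F$. A model has \emph{time prices} if all rates are $1$ and all action prices are $0$.

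\section{Nested Specifications}

We use a logic in the style of~\cite{NPS13,CFK+13}, in which the two measures can be compared with thresholds and nested.

\begin{definition}[Nested formulae]
Formulae are given by
\[
\phi::=\mathtt{true}\mid\mathsf{a}\mid\neg\phi\mid\phi\wedge\phi\mid
\mathtt{P}^C_{\sim q}[\,\phi\until\phi\,]\mid\mathtt{R}^C_{\sim q}[\,\future\phi\,],
\]
where $\mathsf{a}$ is a label, $C\subseteq\Pi$, $q\in\mathbb{Q}$ and ${\sim}\in\{<,\leq,=,\geq,>\}$. We identify a formula with the set of states satisfying it. A state $s$ satisfies $\mathtt{P}^C_{\sim q}[\,\phi_1\until\phi_2\,]$ if $\mathbb{P}^C_s(\phi_1\until\phi_2)\sim q$, and satisfies $\mathtt{R}^C_{\sim q}[\,\future\phi\,]$ if $\mathbb{E}^C_s(\phi)\sim q$.
\end{definition}

Inside a probability operator, $\future\phi$ abbreviates $\mathtt{true}\until\phi$. The \emph{model checking problem} asks whether the initial state satisfies a formula. For a PTA we write $\max$ for the coalition consisting of its one player.

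\begin{example}
Take a PTA with time prices and a location $l$ with invariant $x\leq1\wedge z\leq1$ and a single action. With probability $1/3$, the action leads to a location that waits until $x=1$. With probability $2/3$, it leads to one that waits until $z=1$. Both then move to a location labelled $\done$. Whatever delay is chosen in $l$, the expected time to reach $\done$ is $1-(x+2z)/3$. Hence $\mathtt{R}^{\max}_{=1/2}[\,\future\done\,]$ holds in $l$ exactly on the line $2x+4z=3$, which is not a union of regions.
\end{example}

Our undecidability results use just two expected-time formulae, indexed by the number of clocks:
\[
\ok_2=\mathtt{R}^{\max}_{=24}[\,\future\done\,],\qquad
\ok_3=\mathtt{R}^{\max}_{\leq24}[\,\future\done\,].
\]

\section{Undecidability of Nested Expected Time}\label{undec-sect}

A \emph{two-counter machine} is a finite list of instructions of three kinds.
\begin{itemize}
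\item $\mathit{inc}(j,q')$ increments counter $j\in\{1,2\}$ and goes to instruction $q'$.
\item $\mathit{test}(j,q',q'')$ goes to $q'$ if counter $j$ is zero. Otherwise it decrements the counter and goes to $q''$.
\item $\mathit{halt}$ stops the machine.
\end{itemize}
It is undecidable whether a machine halts when started with both counters zero~\cite{Min67}. By appending two loops, we may assume that it empties both counters before halting.

Throughout this section we fix such a machine $M$, a number of clocks $\kappa\in\{2,3\}$ and a rational $\varepsilon\in(0,1]$, and we put $\delta=\varepsilon/45$. We describe first the encoding of the counters, then the gadget that updates the encoding, and finally the whole PTA.

\startpara{Encoding the counters}
Let $p_1=2$ and $p_2=3$. A number $u\in[0,12]$ is a \emph{code} of $(n_1,n_2)\in\mathbb{N}^2$ if
\[
u=\frac{A}{2^{n_1}3^{n_2}}\qquad\text{for some integer $A$ coprime to $6$.}
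\]
The codes of $(0,0)$ form the set $\cZ=\{1,5,7,11\}$. Numerators and denominators always refer to fractions in lowest terms. A rational is \emph{spoilt} if its denominator is divisible by $5$. The \emph{basic maps} are
\[
\mathit{id}(u)=u,\qquad I_j(u)=\frac{u}{p_j},\qquad D_{j,k}(u)=\frac{p_ju+6k}{5},
\]
for $j\in\{1,2\}$ and $k\in\{0,\dots,4\}$. Each has the form $u\mapsto\lambda(u+m)$ with $0<\lambda\leq1$ and $m\in\{0,\dots,12\}$. Each is increasing and sends $[0,12]$ into itself, since $(3\cdot12+24)/5=12$.

\begin{lemma}\label{code-lem}
Let $u$ be a code of $(n_1,n_2)$.
\begin{enumerate}
\item[(a)] $I_j(u)$ is a code of the pair obtained by incrementing $n_j$. If $n_j>0$, then for exactly one $k$ the number $D_{j,k}(u)$ is a code of the pair obtained by decrementing $n_j$. For the other values of $k$ it is spoilt.
\item[(b)] A sequence of basic maps that takes $u$ into $\cZ$ has length at least $n_1+n_2$, and none of its intermediate values is spoilt.
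\item[(c)] Let $j_1,\dots,j_n\in\{1,2\}$. There exist $k_1,\dots,k_n$ such that $D_{j_1,k_1},\dots,D_{j_n,k_n}$, applied in turn, take $u$ into $\cZ$ if and only if each $j\in\{1,2\}$ occurs exactly $n_j$ times among $j_1,\dots,j_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claim about $I_j$ is immediate. If $n_j>0$, put $Q=2^{n_1}3^{n_2}/p_j$, so that $D_{j,k}(u)=(A+6kQ)/(5Q)$. The integer $A+6kQ$ is coprime to $6$. Since $6Q$ is invertible modulo $5$, it is divisible by $5$ for exactly one $k$.

(b) Adding an integer leaves the denominator unchanged. Dividing by a positive integer replaces the denominator by a multiple of it. Multiplying by $p_j$ removes at most one factor $p_j$ from it. So a basic map removes at most one prime factor from the denominator, and never removes a factor $5$. The elements of $\cZ$ have denominator $1$.

(c) The ``if'' direction follows from (a). Conversely, suppose the sequence takes $u$ into $\cZ$. By (a) and (b), its steps decrement the encoded counters correctly for as long as no $D_{j,k}$ is applied to a code whose $j$th counter is zero. Such an application would give a number whose numerator is divisible by $p_j$. Every map $D_{i,k}$ preserves this property, because $p_j$ divides $6$ and not $5$, and no element of $\cZ$ has it. So every step is a correct decrement, and the last value is a code of $(0,0)$. \qed
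\end{proof}

\startpara{Updating the clocks}
The PTA has time prices and clocks $x$ and $z$, together with a clock $y$ if $\kappa=3$. Certain locations, called \emph{nodes}, have invariant $z\leq0$. At a node the clocks hold two \emph{readings}:
\[
\hi=24-x,\qquad
\lo=\begin{cases}24-x&\text{if $\kappa=2$,}\\ y&\text{if $\kappa=3$.}\end{cases}
\]
To \emph{wait for $x=c$} means to enter a location with invariant $x\leq c$ whose only action is enabled when $x\geq c$, and likewise for other clocks. A \emph{gate} is a location labelled $\gate$. There is one location labelled $\done$ and one labelled $\goal$, and all clocks are reset on entering either. Unless stated otherwise, actions are always enabled and reset no clock.

Let $f(u)=\lambda(u+m)$ be a basic map, $\rho$ a probability and $q$ a node. The \emph{update} $U(f,\rho,q)$ is entered from a node and consists of the following steps, on fresh locations.
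\begin{enumerate}
\item In a location with invariant $z\leq12$, the player chooses when to take the only action. Let $w$ be the value of $z$ at that moment.
\begin{itemize}
\item With probability $\rho$, clock $x$ is reset and the update continues.
\item With probability $1-\rho$, a gate with invariant $z\leq12$ is entered. After the only action of this gate, we wait for $x=48+m$ with probability $\lambda$, and for $z=24$ with probability $1-\lambda$. Then $\done$ is entered.
\end{itemize}
\item This step is present only if $\kappa=3$. In a location with invariant $z\leq24$, the player chooses when to take the only action, which is enabled when $z\geq12$. Let $w'$ be the value of $24-z$ at that moment.
\begin{itemize}
\item With probability $\rho$, clock $y$ is reset and the update continues.
\item With probability $1-\rho$, a gate with invariant $z\leq24$ is entered. After the only action of this gate, we wait for $y=48-m$ with probability $\lambda$, and for $z=48$ with probability $1-\lambda$. Then $\done$ is entered.
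\end{itemize}
\item We wait for $z=24$, reset $z$ and enter $q$.
\end{enumerate}
We call the moves that determine $w$ and $w'$ \emph{writes}. A write is \emph{faithful} if the gate state that it enters with probability $1-\rho$ satisfies $\ok_\kappa$. This is a property of the move and the state in which it is made, whichever outcome is drawn.

\begin{lemma}\label{update-lem}
Suppose $U(f,\rho,q)$ is entered with readings $\hi,\lo\in[0,12]$. If $q$ is reached, then the new value of $\hi$ is $w$ and, for $\kappa=3$, the new value of $\lo$ is $w'$. The player can choose $w$ and $w'$ freely in $[0,12]$. For $\kappa=2$, the write is faithful if and only if $w=f(\hi)$. For $\kappa=3$, the two writes are faithful if and only if $w\geq f(\hi)$ and $w'\leq f(\lo)$, respectively.
\end{lemma}
\begin{proof}
Clock $x$ is reset when $z=w$, and $y$ is reset when $z=24-w'$. So $x=24-w$ and $y=w'$ when $z$ reaches $24$.

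The first gate is entered with $z=w$ and $x=24-\hi+w$. While in it, $z\leq12$ and $x\leq36$, so neither deadline can be passed. The delay chosen there has no effect on the time to reach $\done$, and the expected time from entry is
\[
\lambda(48+m-x)+(1-\lambda)(24-z)=24+f(\hi)-w.
\]
The second gate is entered with $z=24-w'$ and $y=\lo+24-w'$. While in it, $z\leq24$ and $y\leq36\leq48-m$. In the same way, the expected time from entry is
\[
\lambda(48-m-y)+(1-\lambda)(48-z)=24+w'-f(\lo).
\]
Comparing these values with $24$ gives the result. \qed
\end{proof}

\startpara{The automaton}
From the initial state, the PTA resets $x$ when $z=1$, resets $y$ (if present) when $z=23$, and resets $z$ when $z=24$. It then enters the node of the first instruction of $M$, with $\hi=\lo=1$. There is one node for each instruction, with the following actions.
\begin{itemize}
\item $\mathit{inc}(j,q')$ has one action, which starts $U(I_j,\delta,q')$.
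\item $\mathit{test}(j,q',q'')$ has six actions, called \emph{claims}. The claim \emph{zero} starts $U(\mathit{id},\delta,q')$ with probability $\delta$, and otherwise enters the node $\aud_j^0$. For $0\leq k\leq4$, the claim \emph{positive with digit $k$} starts $U(D_{j,k},\delta,q'')$ with probability $\delta$, and otherwise enters the node $\aud_j^+$.
\item $\mathit{halt}$ has, for each $e\in\cZ$, an action that is enabled when $\hi\leq e\leq\lo$ and leads to $\goal$. One further action leads to the location $\verdict$.
\end{itemize}
The \emph{audit nodes} search at random for a refutation of the claim just made. Each has one action, which chooses uniformly among the following outcomes.
\begin{itemize}
\item From $\aud_j^0$: the five updates $U(D_{j,k},\frac12,\aud)$.
\item From $\aud$: the ten updates $U(D_{i,k},\frac12,\aud)$, and $\verdict$.
\item From $\aud_j^+$: the five updates $U(D_{3-j,k},\frac12,\aud_j^+)$, and $\verdict$.
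\end{itemize}
The location $\verdict$ is a gate with invariant $z\leq0$. It has one action after which we wait for $z=24$ and enter $\done$. For each $e\in\cZ$, it also has an action, enabled when $\lo\leq e\leq\hi$, after which we wait for $z=25$ and enter $\done$. Therefore
\begin{equation}\label{verdict-eqn}
\text{$\ok_\kappa$ fails at $\verdict$ if and only if $\lo\leq e\leq\hi$ for some $e\in\cZ$.}
\end{equation}

A \emph{sink} is a location that is entered with all clocks reset, and that loops once per time unit, resetting all clocks. We make $\goal$ a sink. What follows $\done$ is specified in the theorems below.

All the enabling conditions above are closed and diagonal-free. The readings always lie in $[0,12]$, so no clock ever exceeds $60$. We add this bound to every invariant, which does not restrict any reachable behaviour. Every reachable state has an available move. Every cycle built so far, other than the loop of a sink, contains step~3 of an update. Hence Assumption~\ref{assum} holds for this part of the PTA.

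\startpara{Correctness}
An \emph{attempt} is a path from the initial state up to the first visit to a gate or to $\goal$. It \emph{succeeds} if it ends in $\goal$, and \emph{fails} if it ends in a gate state violating $\ok_\kappa$. Otherwise it is \emph{neutral}. Each write ends the attempt with probability at least $1/2$, so under every strategy the attempt ends almost surely. We write $\mathit{succ}(\sigma)$ and $\mathit{fail}(\sigma)$ for the probabilities of success and failure under a strategy $\sigma$.

At a node or at $\verdict$, the \emph{ideal value} $u$ is the result of applying to $1$ the maps of all updates completed in the attempt. The basic maps are increasing, so Lemma~\ref{update-lem} gives, by induction,
\begin{equation}\label{sandwich-eqn}
\lo\leq u\leq\hi\qquad\text{if all writes so far were faithful.}
\end{equation}
Play is \emph{exact} if, in each update with map $f$ and current ideal value $u$, the player writes $f(u)$. Under exact play all writes are faithful and $\lo=u=\hi$.

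\begin{lemma}\label{audit-lem}
Suppose that a claim about counter $j$ has led to an audit node, that all writes so far were faithful, and that the ideal value is a code of $(n_1,n_2)$. Let $n=n_1+n_2$.
\begin{enumerate}
\item[(a)] If the claim is true of $n_j$ and play is exact throughout the attempt, then the attempt does not fail.
\item[(b)] If the claim is false, then under any deterministic strategy the attempt fails with conditional probability at least $44^{-(n+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Exact writes are faithful, so the attempt can only fail at $\verdict$. If the claim was \emph{zero}, then $n_j=0$, but the audit applies some $D_{j,k}$ before reaching $\verdict$. If it was \emph{positive}, then $n_j>0$, but the audit applies no $D_{j,k}$. In both cases, Lemma~\ref{code-lem}(c) shows that the ideal value at $\verdict$ is not in $\cZ$. Since $\lo=u=\hi$, the result follows from~\eqref{verdict-eqn}.

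(b) If the claim was \emph{zero}, then $n_j>0$. By Lemma~\ref{code-lem}(c), there is a sequence of $n$ maps $D_{i,k}$ that starts with $i=j$ and takes the ideal value into $\cZ$. If the claim was \emph{positive}, then $n_j=0$, and there is a sequence of $n$ maps $D_{3-j,k}$ that takes it into $\cZ$. In either case the audit can draw this sequence.

Consider the path on which it does so, no write enters its gate, and $\verdict$ is drawn next. This path has conditional probability at least $11^{-(n+1)}4^{-n}\geq44^{-(n+1)}$. If all its writes are faithful, then it is a failure by~\eqref{verdict-eqn} and~\eqref{sandwich-eqn}. Otherwise, follow it up to its first unfaithful write and then take the gate outcome. This is a failure. Both outcomes of that write have probability $1/2$, so this failure is at least as likely as the whole path. \qed
\end{proof}

The chance of refuting a false claim decreases exponentially with the counters. However, the player must also empty the counters to reach $\goal$, and the chance of getting that far decreases faster.

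\begin{proposition}\label{attempt-prop}
If $M$ halts, then some strategy $\sigma$ has $\mathit{succ}(\sigma)>0$ and $\mathit{fail}(\sigma)=0$. If $M$ does not halt, then every strategy $\sigma$ has $\mathit{succ}(\sigma)\leq\varepsilon\cdot\mathit{fail}(\sigma)$.
\end{proposition}
\begin{proof}
Suppose that $M$ halts. Let the player play exactly, make true claims and choose the digits given by Lemma~\ref{code-lem}(a). Until an audit node or gate is entered, the attempt follows the run of $M$, and the ideal value is a code of the counters. With positive probability it reaches $\mathit{halt}$. There $\lo=\hi\in\cZ$, and the player moves to $\goal$. All writes are faithful and, by Lemma~\ref{audit-lem}(a), no audit leads to failure.

Now suppose that $M$ does not halt. A strategy generates only countably many finite paths, so its random choices can all be drawn in advance. It is therefore a mixture of deterministic strategies. The inequality to be proved is linear, so we may assume that $\sigma$ is deterministic, and also that $\mathit{succ}(\sigma)>0$.

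An attempt that enters an audit node cannot succeed. Outside audits, each move has at most one outcome that is neither a gate nor an audit node. Hence there is exactly one successful attempt $\pi$, and its probability is $\mathit{succ}(\sigma)$.

If $\pi$ contains an unfaithful write, let $\beta$ be the probability of the prefix before that write. Then $\mathit{succ}(\sigma)\leq\beta\delta$ and $\mathit{fail}(\sigma)\geq\beta(1-\delta)$. The result follows because $\delta/(1-\delta)\leq\varepsilon$.

Otherwise all writes on $\pi$ are faithful. By~\eqref{sandwich-eqn} and the enabling condition of the action leading to $\goal$, the last ideal value is in $\cZ$. By Lemma~\ref{code-lem}(b), no ideal value on $\pi$ is spoilt. By Lemma~\ref{code-lem}(a), for as long as the claims are true, $\pi$ follows the run of $M$ and the ideal value is a code of the counters. Since $\pi$ reaches $\mathit{halt}$ and $M$ does not, there is a first false claim.

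Let $\beta$ be the probability of the prefix before this claim, and let $n$ be the sum of the counters at that point. The claim avoids the audit with probability $\delta$. By Lemma~\ref{code-lem}(b), at least $n$ updates follow it on $\pi$, and each is completed with probability at most $\delta$. Together with Lemma~\ref{audit-lem}(b), this gives
\[
\mathit{succ}(\sigma)\leq\beta\delta^{n+1},\qquad
\mathit{fail}(\sigma)\geq\beta(1-\delta)\,44^{-(n+1)}.
\]
Since $44\delta<1$, we conclude that
\[
\frac{\mathit{succ}(\sigma)}{\mathit{fail}(\sigma)}
\leq\frac{(44\delta)^{n+1}}{1-\delta}
\leq\frac{44\delta}{1-\delta}
=\frac{44\varepsilon}{45-\varepsilon}\leq\varepsilon,
\]
as required. \qed
\end{proof}

We can now prove the two main theorems.

\begin{theorem}\label{reach-thm}
Let $\kappa\in\{2,3\}$. For PTAs with $\kappa$ clocks and time prices that satisfy Assumption~\ref{assum}, model checking the fixed formula
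\[
\mathtt{P}^{\max}_{>1/2}\,[\,\future(\goal\vee(\gate\wedge\ok_\kappa))\,]
\]
is undecidable. This holds even if all clock constants are at most $60$, the probabilities come from a fixed finite set, and every strategy reaches a sink almost surely.
\end{theorem}
\begin{proof}
Take $\varepsilon=1$ and make $\done$ a sink. Split every probabilistic outcome that enters a gate into two equally likely outcomes. One enters the gate as before, and the other enters a new unlabelled sink. Expected times from gate states are unchanged, and the PTA has the stated properties.

After the attempt has ended, no further gate is visited, and $\goal$ is visited only if the attempt succeeded. So the target is reached after every successful attempt, after half of the neutral ones, and in no other case. Under a strategy $\sigma$, its probability is
\[
\mathit{succ}(\sigma)+\frac{1-\mathit{succ}(\sigma)-\mathit{fail}(\sigma)}{2}
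=\frac12+\frac{\mathit{succ}(\sigma)-\mathit{fail}(\sigma)}{2},
\]
where $\mathit{succ}$ and $\mathit{fail}$ refer to the PTA before splitting. By Proposition~\ref{attempt-prop}, the supremum of this quantity exceeds $1/2$ if and only if $M$ halts. \qed
\end{proof}

\begin{theorem}\label{until-thm}
Let $\kappa\in\{2,3\}$. From a two-counter machine $M$ and a rational $\varepsilon\in(0,1)$, one can construct a PTA with $\kappa$ clocks and time prices, satisfying Assumption~\ref{assum}, in which the optimal probability of
\[
(\gate\Rightarrow\ok_\kappa)\until\goal
\]
is $1$, and is attained, if $M$ halts, and is at most $\varepsilon$ otherwise. In particular, no algorithm approximates this probability to within any fixed error less than $1/2$.
\end{theorem}
\begin{proof}
Use the PTA without splitting. Give $\done$ the invariant $z\leq0$ and one action, which returns to the initial state. The new cycles pass through the initialisation, so Assumption~\ref{assum} holds. A path now consists of successive attempts. It satisfies the until formula if and only if some attempt succeeds and all earlier ones are neutral.

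If $M$ halts, the player repeats the strategy of Proposition~\ref{attempt-prop}. No attempt fails, and each succeeds with the same positive probability. The formula therefore holds almost surely.

If $M$ does not halt, fix any strategy. Let $S_i$ be the event that the first $i-1$ attempts are neutral and the $i$th succeeds. Let $F_i$ be the event that they are neutral and the $i$th fails. Applying Proposition~\ref{attempt-prop} after each history that starts the $i$th attempt gives $\mathit{Prob}(S_i)\leq\varepsilon\cdot\mathit{Prob}(F_i)$. The events $F_i$ are disjoint, so $\sum_i\mathit{Prob}(S_i)\leq\varepsilon$.

Finally, an approximation with error $\eta<1/2$ would separate the two cases whenever $\varepsilon<1-2\eta$. \qed
\end{proof}

\begin{remark}
Logics for PTAs often require the left-hand side of an until formula to hold during delays as well~\cite{JLS08}. Theorem~\ref{until-thm} also holds under this semantics. The stronger requirement can only lower the probability, and the strategy used when $M$ halts meets it by leaving every gate with delay $0$.
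\end{remark}

\section{Decidability with One Clock}

We now show that two clocks are necessary for undecidability. In this section we fix a TPTG with one clock that satisfies Assumption~\ref{assum}. The prices and the number of players are arbitrary.

Both measures are values of a total payoff. Play stops on a set of states $H$, which always includes the states without an available move, and a final payoff $g$ is added to the price accumulated so far.
\begin{itemize}
\item For $\mathbb{P}^C_s(G\until F)$, play also stops in $F$ and outside $G$. All prices are replaced by $0$, and $g$ is the indicator function of $F$.
\item For $\mathbb{E}^C_s(F)$, play also stops in $F$, and $g=0$.
\end{itemize}
Let $V(s)$ be the value in either case. For a function $W$ from states to $[0,\infty]$, let $\mathcal{B}W$ agree with $g$ on $H$, and elsewhere put
\begin{equation}\label{bellman-eqn}
\begin{split}
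(\mathcal{B}W)(l,v)=\operatorname*{opt}_{(t,a)}\Big(&t\cdot r(l)+r(l,a)\\
&+\sum_{X,l'}\mathit{prob}(l,a)(X,l')\,W(l',(v+t)[X{:=}0])\Big).
\end{split}
\end{equation}
Here $(t,a)$ ranges over the available moves and the sum over the outcomes of positive probability. The operator $\operatorname{opt}$ is $\sup$ if the owner of $l$ is in $C$, and $\inf$ otherwise. The next lemma is standard; compare~\cite[Lemma~9]{FKNT16}.

\begin{lemma}\label{lfp-lem}
$V$ is the least fixed point of $\mathcal{B}$.
\end{lemma}
\begin{proof}
Both sides can choose their continuation strategies independently after different first transitions. Conditioning on the first transition therefore gives $V=\mathcal{B}V$. At successors of infinite value, $C$ uses continuations that guarantee an arbitrarily large payoff. This works uniformly in the move, because positive transition probabilities are bounded away from zero.

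Let $W$ be a fixed point, $s$ a state with $W(s)<\infty$, and $\eta>0$. When $\Pi\setminus C$ makes the $i$th move, let it choose one within $\eta2^{-i}$ of the infimum in~\eqref{bellman-eqn}. Stop play after $n$ moves, or earlier on reaching $H$. By induction on $n$, against any strategy of $C$, the expected price plus the expected value of $W$ at the last state is at most $W(s)+\eta(1-2^{-n})$. Since $W\geq0$, and $W=g$ on $H$, monotone convergence gives $V(s)\leq W(s)+\eta$. \qed
\end{proof}

\begin{theorem}\label{one-thm}
For one-clock TPTGs satisfying Assumption~\ref{assum}, model checking is decidable for all nested formulae. In each location, the clock values that satisfy a formula form a computable finite union of intervals with rational endpoints.
\end{theorem}
\begin{proof}
Call a set or function \emph{definable} if we can compute a first-order definition of it in $(\mathbb{R},+,<,0,1)$, representing $\infty$ by a separate flag. This structure has effective quantifier elimination, to Boolean combinations of rational linear inequalities~\cite{FR75}. It thus suffices to show that every formula has a definable set of states. We use induction on the formula, and only the two quantitative operators need attention. For these, $H$ and $g$ are definable by induction, and we show that $V$ is definable.

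Let $L_0$ be the set of locations $l$ for which $(l,0)$ is a state, and let $\xi\in[0,\infty]^{L_0}$. Define $W_\xi$ by the equation $W_\xi=\mathcal{B}W_\xi$, modified so that an outcome which resets the clock and enters $l'$ is given the value $\xi(l')$. By Assumption~\ref{assum}(d), the edges that do not reset the clock form an acyclic graph. The modified equation is therefore a finite recursion over the locations. Each step takes a rational linear combination, followed by a supremum or infimum over a definable set. Hence $W_\xi(l,v)$ is definable as a function of $(\xi,v)$.

Call $\xi$ \emph{consistent} if $W_\xi(l,0)=\xi(l)$ for all $l\in L_0$, and put $\xi^*(l)=V(l,0)$. Since $V$ is a fixed point of $\mathcal{B}$, induction along the acyclic graph gives $V=W_{\xi^*}$. In particular, $\xi^*$ is consistent. For any consistent $\xi$, the function $W_\xi$ is a fixed point of $\mathcal{B}$, so $\xi^*\leq\xi$ by Lemma~\ref{lfp-lem}. Thus $\xi^*$ is the least consistent vector. This is a first-order condition, so $V=W_{\xi^*}$ is definable. \qed
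\end{proof}

\section{Size of Symbolic Representations}\label{pieces-sect}

Symbolic methods for expected time, such as that of~\cite{JKNP17}, compute a value function over sets of states. Our last result shows that, with two clocks, an exact representation that lists the affine pieces of this function can be exponentially larger than the digital clocks semantics. No nesting is involved.

\begin{theorem}\label{pieces-thm}
For every $N\geq1$, there is a PTA with two clocks, eight locations and time prices, satisfying Assumption~\ref{assum}, with the following properties. It has size $O(\log N)$ with constants in binary, and $O(N)$ states with integer clock values. On a unit segment of reachable states, the maximum expected time to reach $\done$ has more than $2^{N-1}$ distinct slopes, and the optimal action changes $2^{N-1}$ times.
\end{theorem}
\begin{proof}
The clocks are $x$ and $y$, and all invariants include $x\leq1\wedge y\leq N+3$. The initial location has one action, which resets $x$ and enters $l_1$. So the states $s_\theta=(l_1,x{=}0,y{=}\theta)$ are reachable for all $\theta\in(0,1)$.

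In the locations $l_1,\dots,l_4$, every action requires $x\geq1$ and resets $x$. The actions and their distributions are as follows.
\[
\begin{array}{c|l|l}
&\ \text{enabled if }y\leq N+1&\ \text{enabled if }y\geq N+1\\\hline
l_1\ &\ \frac12l_1+\frac12l_4\quad\text{or}\quad\frac12l_2+\frac12l_4\ &\ l_5\\[2pt]
l_2\ &\ \frac14l_1+\frac14l_2+\frac12l_3&\ \frac12l_6+\frac12\done\\[2pt]
l_3\ &\ \frac18l_3+\frac78l_4&\ \frac18l_6+\frac78\done\\[2pt]
l_4\ &\ l_4&\ \done
\end{array}
\]
Location $l_5$ waits for $y=N+2$, and $l_6$ waits for $x=1$. Both then enter $\done$, which is a sink. The size bounds and Assumption~\ref{assum} are immediate.

For $\theta\in(0,1)$ and $0\leq n\leq N$, consider the valuation $x=0$, $y=\theta+N-n$. From it, exactly $n$ actions of the first column are taken, followed by one of the second. Subtract $n+1$ from the maximum expected times from $l_1,\dots,l_4$ at this valuation, and call the results $a_n,b_n,c_n,d_n$. Then $d_n=0$ and $c_n=8^{-(n+1)}$, while $a_0=1-\theta$, $b_0=\frac12$ and
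\[
a_{n+1}=\tfrac12\max(a_n,b_n),\qquad b_{n+1}=\tfrac14(a_n+b_n)+\tfrac12c_n.
\]
By induction, $a_n$ and $b_n$ are convex piecewise affine functions of $\theta$.

Put $\tau_n=(a_n-b_n)/(4c_n)$. Since $a_{n+1}-b_{n+1}=\frac14|a_n-b_n|-\frac12c_n$, we have
\[
\tau_0=1-2\theta,\qquad \tau_{n+1}=2|\tau_n|-1.
\]
Hence, on each of the $2^n$ intervals between consecutive multiples of $2^{-n}$, the function $\tau_n$ is affine and runs between $-1$ and $1$. In particular, $\tau_{N-1}$ changes sign at the $2^{N-1}$ odd multiples of $2^{-N}$. Its sign determines the optimal action in $s_\theta$. Finally, the value in $s_\theta$ is $N+1+a_N$, where
\[
a_N=\tfrac14(a_{N-1}+b_{N-1})+c_{N-1}|\tau_{N-1}|.
\]
The first term is convex, so the slope of $a_N$ strictly increases at each sign change. As $a_N$ is convex, it has more than $2^{N-1}$ distinct slopes. \qed
\end{proof}

\section{Conclusions}

We have shown that no abstraction can make nested expected-time specifications decidable for the class of models considered in~\cite{KNP19}. One expected-time condition under one probability operator is undecidable with one player and two clocks, while the whole nested logic is decidable for one-clock games in the class. Without nesting, exact methods that list the affine pieces of the value function need doubly exponential space in the worst case.

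Some questions remain open. Our two-clock reduction uses an equality, and we do not know whether the formulae with $\ok_3$ are decidable for two clocks. The reductions also depend on exact thresholds, so they do not rule out algorithms that tolerate a small error in the inner bound. Finally, the proof of Theorem~\ref{one-thm} does not determine the complexity of the one-clock problem.

\end{document}
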